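# A Short Proof That the Batch Mode Active Learning Objective of Hoi et al. Is Submodular

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch mode active learning asks for the labels of several examples at once. Hoi, Jin, Zhu and Lyu (2006) choose the batch by greedily maximizing a surrogate for the Fisher information ratio of logistic regression. Their main theorem is that this surrogate is nondecreasing and submodular. The work in their proof comes from a sum whose terms and range both change with the batch. We fix the range by giving each example infinite similarity to itself, and the theorem then follows from one elementary integral. The proof holds for every finite pool, every positive smoothing parameter, and all nonnegative weights and similarities. Under the same assumptions, a second short argument shows that the surrogate is a weighted coverage function.

## 1. Introduction

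Labels are often the most expensive part of building a classifier, and active learning tries to request only the useful ones. When labels are requested in batches, the value of an example depends on what else is in the batch. Submodularity describes the favorable case, in which an example becomes less valuable as the batch grows. For nondecreasing objectives with this property, greedy selection has an approximation guarantee (Nemhauser et al., 1978).

Hoi et al. (2006) applied this approach to a set function $f$ derived from the Fisher information. Their Theorem 1 states that $f$ is nondecreasing and submodular. Selecting an example has two effects on $f$: it deletes one fraction from a sum, and it enlarges the denominators of the others. The original proof follows the two effects separately through a closed formula for the gain.

Our observation is that the first effect is a case of the second: *deleting a fraction is the same as making its denominator infinite*. Each selection then just adds a fixed amount to each denominator. What remains of the theorem is that $1/t$ falls, and falls more and more slowly. The resulting proof has four sentences and uses no result about submodular functions.

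Section 2 discusses earlier work, and Section 3 defines the objective. Section 4 presents the reformulation and compares it with the original argument. Section 5 works through an example, and Section 6 concludes. The theorems and their complete proofs are in the Appendix.

## 2. Related Work

The closest work is the proof of Hoi et al. (2006). It states a formula for the gain without derivation and reads off its sign and monotonicity. The printed formula has an incorrect denominator, but the argument is valid once this is corrected (Sections 4 and 5). Sourati et al. (2016) extend the result to general discriminative classifiers. We have not examined the details of their proof, and our comparison is with the corrected argument of Hoi et al.

It is classical that a nondecreasing concave function of a nonnegative additive set function is nondecreasing and submodular; see Stobbe and Krause (2010, Appendix A) and Bilmes and Bai (2017). As written, $f$ is not a sum of such functions, because its range of summation depends on the batch. Our contribution is the step that puts it in this form. The rest of our proof is the classical concavity argument, which we write out with infinite values allowed. Infinite weights are themselves a familiar device, for instance in minimum cut constructions.

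Similar fractions arise as market shares in logit choice models, where submodularity is due to Benati (1997). Legault and Frejinger (2022) explain it by writing market share as coverage of a random set, and they credit a related result to Berbeglia and Joret (2020). Our Theorem 2 adapts that idea to $f$. It uses the urn associated with the choice model of Luce (1959), as described by Chatterjee et al. (2023).

## 3. The Objective of Batch Mode Active Learning

Let $D$ be a finite pool of unlabeled examples. Examples with equal feature vectors count as different elements of $D$. Fix a smoothing parameter $\delta>0$, real weights $w(\mathbf x)\ge 0$, and real similarities $a(\mathbf x,\mathbf y)\ge 0$ for distinct $\mathbf x,\mathbf y\in D$. For a batch $S\subseteq D$, define

$$
f(S)=C-\sum_{\mathbf x\in D\setminus S}\frac{w(\mathbf x)}{\delta+\sum_{\mathbf y\in S}a(\mathbf x,\mathbf y)},
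\qquad C=\frac1\delta\sum_{\mathbf x\in D}w(\mathbf x). \tag{1}
$$

The function in Eqn. (6) of Hoi et al. (2006) is the case

$$
w(\mathbf x)=\pi(\mathbf x)(1-\pi(\mathbf x)),\qquad
a(\mathbf x,\mathbf y)=w(\mathbf y)(\mathbf x^\top\mathbf y)^2, \tag{2}
$$

where $\pi(\mathbf x)=1/(1+\exp(\hat\alpha^\top\mathbf x))$ and $\hat\alpha$ is the current logistic regression model. They obtain $f$ by approximating the Fisher information ratio. Their theorem, like ours, concerns $f$ and not the ratio itself.

For $\mathbf z\in D\setminus S$, the *gain* of $\mathbf z$ is $f(S\cup\mathbf z)-f(S)$. The function $f$ is *nondecreasing* if all gains are nonnegative. It is *submodular* if

$$
f(A\cup\mathbf z)-f(A)\ \ge\ f(B\cup\mathbf z)-f(B)
\qquad\text{whenever } A\subseteq B\subseteq D\setminus\{\mathbf z\}.
$$

## 4. A Reformulation by Infinite Self-Similarity

Eqn. (1) never uses the similarity of an example to itself, so we may choose it freely. Set

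$$
a(\mathbf x,\mathbf x)=\infty,\qquad
d(\mathbf x,S)=\delta+\sum_{\mathbf y\in S}a(\mathbf x,\mathbf y).
$$

One may read $d(\mathbf x,S)$ as the precision with which the batch determines $\mathbf x$. A similar example contributes finite precision, while $\mathbf x$ itself leaves no uncertainty. With $1/\infty=0$, the objective becomes

$$
f(S)=C-\sum_{\mathbf x\in D}\frac{w(\mathbf x)}{d(\mathbf x,S)}. \tag{3}
$$

Every term in this sum is finite.

Theorem 1 in the Appendix concludes from this form that $f$ is nondecreasing and submodular. Since also $f(\emptyset)=0$, the theorem of Nemhauser et al. (1978) applies. It says that, for any function with these three properties and any $1\le k\le|D|$, starting from $\emptyset$ and adding an element of largest gain $k$ times yields a value of at least $(1-1/e)\max_{|S|=k}f(S)$. This recovers the guarantee of Hoi et al.

**Remark.** To see what the reformulation saves, consider the identity that the original argument needs. In corrected form it reads

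$$
f(S\cup\mathbf z)-f(S)=\frac{w(\mathbf z)}{d(\mathbf z,S)}
+\sum_{\mathbf x\notin S\cup\mathbf z}
\frac{w(\mathbf x)\,a(\mathbf x,\mathbf z)}{d(\mathbf x,S)\,d(\mathbf x,S\cup\mathbf z)}. \tag{4}
$$

One must derive this identity and then follow $S$ through four places on its right side. Our proof does not use (4), and it omits three steps:

- The term of the new example $\mathbf z$ is not split off and treated separately.
- Fractions are not put over a common denominator. This is where the printed formula goes wrong.
- Sums over different ranges are not compared, since the range is always $D$.

In our expression for the gain, Eqn. (5), the batch occurs exactly once. The original argument was already elementary and short, so the saving consists of these steps and is modest in absolute length.

## 5. Numerical Example

Let $D=\{\mathbf x,\mathbf z\}$, where $\mathbf z=(1,0)^\top$ and $\mathbf x=(1,1)^\top/\sqrt2$. Take $\hat\alpha=0$ and $\delta=1/8$. By (2), both weights are $1/4$ and both similarities between the two examples are $1/8$. Thus $f$ equals $0$ on the empty set, $3$ on each singleton, and $4$ on $D$.

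*Table 1.* The gain of $\mathbf z$, computed in three ways.

| Batch $S$ | Definition (1) | Eqn. (5) | Formula printed in Hoi et al. |
|---|---|---|---|
| $\emptyset$ | $3$ | $2+1$ | $2+2/3$ |
| $\{\mathbf x\}$ | $1$ | $1+0$ | $1$ |

The discrepancy in the first row arises because the printed formula has $\delta+\sum_{\mathbf y\in S\cup\mathbf z}w(\mathbf y)(\mathbf z^\top\mathbf y)^2$ where (4) has $d(\mathbf x,S\cup\mathbf z)$. The statement of the original theorem is unaffected.

## 6. Conclusion

Giving each example infinite similarity to itself turns the objective of Hoi et al. into a constant minus a weighted sum of reciprocals over the whole pool. For positive smoothing and nonnegative weights and similarities, monotonicity and submodularity can then be read from one formula. The argument needs neither normalized examples nor symmetric similarities, and it applies unchanged to kernel features.

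## Appendix

**Theorem 1.** *Let $D$ be finite, let $\delta>0$, and let the weights and similarities be nonnegative. Then $f$ in Eqn. (1) is nondecreasing and submodular. In particular, this holds for the choice (2) of Hoi et al. (2006).*

**Proof.** Put $a(\mathbf x,\mathbf x)=\infty$ and $d(\mathbf x,S)=\delta+\sum_{\mathbf y\in S}a(\mathbf x,\mathbf y)$, with $1/\infty=0$. Then $f(S)=C-\sum_{\mathbf x\in D}w(\mathbf x)/d(\mathbf x,S)$, because the terms with $\mathbf x\in S$ vanish. Adding $\mathbf z\notin S$ raises $u=d(\mathbf x,S)$ by $b=a(\mathbf x,\mathbf z)$, and $\frac1u-\frac1{u+b}=\int_0^b(u+t)^{-2}\,\mathrm dt$ for all $b\in[0,\infty]$ (both sides are $0$ if $u=\infty$), so

$$
f(S\cup\mathbf z)-f(S)=\sum_{\mathbf x\in D}w(\mathbf x)\int_0^{a(\mathbf x,\mathbf z)}\frac{\mathrm dt}{\bigl(d(\mathbf x,S)+t\bigr)^2}. \tag{5}
$$

This gain is nonnegative, and it cannot increase when $S$ grows, since $d(\mathbf x,S)$ cannot decrease. ∎

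The next result is stronger and is not used above. Its proof needs no calculus.

**Theorem 2.** *Under the assumptions of Theorem 1, $f$ is a weighted coverage function. Specifically, there are random sets $R_{\mathbf x}\subseteq D$ such that, for every $S\subseteq D$,*

$$
f(S)=\frac1\delta\sum_{\mathbf x\in D}w(\mathbf x)\Pr(R_{\mathbf x}\cap S\ne\emptyset). \tag{6}
$$

**Proof.** Fix $\mathbf x$. Fill an urn with a ball of weight $a(\mathbf x,\mathbf y)$ for each $\mathbf y\ne\mathbf x$, and a stop ball of weight $\delta$. Draw without replacement, with probabilities proportional to weight, until the stop ball appears. Let $R_{\mathbf x}$ consist of $\mathbf x$ and the examples drawn.

We claim that $\Pr(R_{\mathbf x}\cap S=\emptyset)=\delta/d(\mathbf x,S)$. If $\mathbf x\in S$, both sides are $0$. Otherwise, consider the group formed by the stop ball and the balls of $S$, whose total weight is $d(\mathbf x,S)$. The set $R_{\mathbf x}$ misses $S$ exactly when the first ball drawn from this group is the stop ball. Whatever was drawn earlier, the whole group is still in the urn at that draw, so this has probability $\delta/d(\mathbf x,S)$. Substituting the claim into (3) gives (6). ∎

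By (6), the gain of $\mathbf z$ is a nonnegative combination of the probabilities that $R_{\mathbf x}$ contains $\mathbf z$ and misses $S$. These events shrink as $S$ grows, which proves Theorem 1 a second time.
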